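# The Minimax Sample Complexity of Robust Constrained Offline Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear features remove the number of states $S$ from the sample complexity of robust reinforcement learning, and also from that of constrained reinforcement learning. We show that this fails when both requirements are imposed together, and we determine the cost. We consider offline robust constrained linear MDPs (Lin-RCMDPs) with dimension $d$, horizon $H$ and total-variation radius $\rho$. We propose `CERP`, which certifies the safety of its output and has an instance-dependent sub-optimality bound against every Markov policy. Let $M=\min\{H,1/\rho\}$ and let $\chi$ measure partial or full feature coverage. In the parameter range of our lower bound, the minimax sample complexity is $\widetilde\Theta(\chi SH^2M^2/\epsilon^2)$ for $\epsilon\lesssim\rho HM$. For $\epsilon\gtrsim\rho HM$, the factor $S$ can be replaced by $d$. Zero violation under a Slater margin $\xi$ costs a further factor $(H/\xi)^2$, which is also tight. The obstacle is the posterior of the latent factor given the next state. If it belongs to a known class $\Psi$, then $d+\log|\Psi|$ replaces $S$ at every accuracy, and the term $\log|\Psi|$ is necessary.

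## 1 Introduction

A policy learned from logged data is often deployed under different dynamics, where it must still respect a safety requirement. Robust constrained MDPs model this situation. One maximizes the worst-case reward while keeping the worst-case utility above a threshold. For large state spaces, linear features are known to suffice when only robustness [2, 3, 4] or only the constraint [11, 12] is present.

Wang and Wang [1] introduced Lin-RCMDPs to combine the two. Their main theorem asserts sub-optimality $\widetilde O(\sqrt dH)$ times a coverage term, together with violation at most $\epsilon$. Two issues remain. First, their benchmark is a policy that maximizes robust reward at every state and is also feasible. Such a policy exists only when the constraint costs no reward. Second, their violation claim has no coverage condition, and no algorithm satisfies it in that form (Remark 1). We therefore ask:

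> *How many offline trajectories are necessary and sufficient to solve a Lin-RCMDP whose constraint is active?*

### 1.1 Contribution

- **A certified instance-dependent guarantee.** Theorem 1 covers every Markov comparator and every violation tolerance, including zero. For the benchmark of [1], with ties broken in a fixed order, it replaces the factor $\sqrt dH$ by $\sqrt dM$. It needs no subsampling or burn-in.
- **Matching lower bounds.** Theorem 2 shows that one constraint forces a sample size linear in $S$, even when $d=8$ and the payoffs are known. It matches our upper bounds jointly in $S,H,\rho,\epsilon,\xi$ and coverage.
- **Two ways to avoid the state space.** The factor $S$ disappears once $\epsilon\ge4\rho HM$, and this threshold is sharp up to a constant. It also disappears at every accuracy when a small decoder class is known. The latter result rests on a policy compression lemma (Lemma 1).

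| Setting | Sufficient $K$ | Necessary $K$ |
|---|---|---|
| Inactive constraint, as asserted in [1] | $\chi dH^4/\epsilon^2$ | none given |
| General, $\epsilon\lesssim\rho HM$, $S\ge d$ | $\chi SH^2M^2/\epsilon^2$ | $\chi SH^2M^2/\epsilon^2$ |
| Decoder class with $d\le\log\lvert\Psi\rvert\le S$, $\epsilon\lesssim\rho HM$ | $\chi\log\lvert\Psi\rvert H^2M^2/\epsilon^2$ | $\chi\log\lvert\Psi\rvert H^2M^2/\epsilon^2$ |
| General, $\epsilon\ge4\rho HM$ | $\chi dH^2M^2/\epsilon^2$ | not determined here |

Table 1: Trajectories needed for sub-optimality and violation $\epsilon$, up to logarithms. Here $\chi=C^\star_{\rm rob}d$ under partial coverage and $\chi=1/\kappa$ under full coverage. The last three rows are new. For zero violation, their bounds are multiplied by $(H/\xi)^2$. Theorem 2 states the parameter range of the lower bounds.

### 1.2 Related works

**Robust linear MDPs.** Factor-wise uncertainty sets come from [5, 6]. Offline guarantees without constraints appear in [2, 3, 4] and build on pessimism [14]. We use the coordinate-wise penalty of [2, 3] and the range bound $M$ of [3, 17]. Taking a worst case over both a confidence set and an uncertainty set is the double pessimism principle of [4].

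**Constrained MDPs.** Without robustness, linear constrained MDPs have state-independent guarantees with a generative model [11] and with offline data [12]. The quadratic cost of strict feasibility in the inverse Slater margin was established for tabular problems in [13].

**Robust constrained MDPs.** Tabular results include an oracle-based sample bound [7] and an epigraph method [9]. Ganguly and Ghosh [8] show that memory can help, and they obtain $\widetilde O(SAH^5/\epsilon^2)$ samples against policies that are feasible on every trajectory. Zhang et al. [10] convexify the problem by mixing policies, as we do. They also show that greedy dynamic programming cannot optimize the robust Lagrangian in general. Their obstruction is algorithmic, while ours is statistical. To our knowledge, [1] is the only earlier sample-complexity analysis of offline Lin-RCMDPs.

**Notation.** We write $\mu f=\sum_s\mu(s)f(s)$, $\operatorname{sp}(f)=\max f-\min f$ and $x_+=\max\{x,0\}$. The standard basis vectors are $e_i$. Inequalities between vectors are coordinate-wise. The symbol $\lesssim$ hides universal constants, and $\widetilde O$ also hides logarithms.

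## 2 Problem Setup

**Lin-RCMDPs.** The state and action spaces $\mathcal S,\mathcal A$ are finite, with sizes $S,A$. The initial distribution $\zeta$, threshold $b\ge0$ and radius $\rho\in[0,1]$ are known. The model is that of [1].

**Assumption 1 (Linearity).** *For a known map $\phi:\mathcal S\times\mathcal A\to\Delta([d])$, there are unknown $\mu^0_{h,i}\in\Delta(\mathcal S)$ and $\theta_{j,h}\in\mathbb R^d$ with $\|\theta_{j,h}\|_2\le\sqrt d$ such that*
$$P_h^0(\cdot\mid s,a)=\sum_i\phi_i(s,a)\mu^0_{h,i},\qquad j_h(s,a)=\phi(s,a)^\top\theta_{j,h}\in[0,1]\quad(j=r,g).$$

We read the normalization of $\mu^0_h$ as in [15], namely $\|\mu_h^0(\mathcal S)\|_2\le\sqrt d$. It holds automatically.

**Assumption 2 ($d$-rectangularity).** *The uncertainty set $\mathcal P$ is the product over $(h,s,a)$ of the sets*
$$\Big\{\sum_i\phi_i(s,a)\nu_i:\ \nu_i\in\Delta(\mathcal S),\ D_{\rm TV}(\nu_i,\mu^0_{h,i})\le\rho\Big\}.$$

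**Robust values.** A *rule* is a map $\mathcal S\to\Delta(\mathcal A)$, and a Markov policy is a sequence of $H$ rules. A *mixture* draws one Markov policy before the episode starts. For any policy, let
$$V_j^{\pi,P}=\mathbb E_{\pi,P}\sum_hj_h(s_h,a_h),\qquad V_j^\pi=\min_{P\in\mathcal P}V_j^{\pi,P}.$$
Put $\sigma_\mu(V)=\min\{\nu V:\nu\in\Delta(\mathcal S),\,D_{\rm TV}(\nu,\mu)\le\rho\}$ and $\sigma_h(V)=(\sigma_{\mu^0_{h,i}}(V))_{i\in[d]}$. For Markov $\pi$, rectangularity [16] gives $V_j^\pi=\zeta V_{j,1}^\pi$, where $V_{j,H+1}^\pi=0$ and
$$V_{j,h}^\pi(s)=\mathbb E_{a\sim\pi_h(s)}\big[j_h(s,a)+\phi(s,a)^\top\sigma_h(V_{j,h+1}^\pi)\big].\tag{1}$$

**Decoders.** A map $\psi:\mathcal S\to\Delta([d])$ is a *decoder for step $h$* if
$$\mu^0_{h,i}(s)=\psi_i(s)\sum_k\mu^0_{h,k}(s)\qquad\text{for all }i,s.$$
It is the posterior of the factor given the next state under a uniform prior, similar to the backward probability vectors of [18]. A finite set $\Psi$ is a *decoder class* if it contains a decoder for every step. For example, one map suffices when the factors live on known disjoint sets of states, however large those sets are.

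Knowing a decoder class is optional. We set $D=\min\{S,\log|\Psi|\}$ if one is known, and $D=S$ otherwise.

**Offline data.** We observe $K$ independent trajectories of a behavior policy under $P^0$, with their payoffs. Write $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$ and define
$$\Sigma_h=\mathbb E[\phi_h^\tau\phi_h^{\tau\top}],\qquad\Lambda_h=I+\sum_{\tau=1}^K\phi_h^\tau\phi_h^{\tau\top},\qquad\beta_{h,i}=\|e_i\|_{\Lambda_h^{-1}},\qquad\Gamma_h=\phi^\top\beta_h.$$
The coverage term of a Markov policy is
$$U(\pi)=\max_{P\in\mathcal P}\mathbb E_{\pi,P}\sum_{h=1}^H\Gamma_h(s_h,a_h).$$
It is at most the term in [1, Theorem 1], which takes a separate maximum for each $(h,i)$. Since $(K+1)^{-1/2}\le\beta_{h,i}\le1$, we have $U(\pi)\ge H/\sqrt{K+1}$.

**Learning goal.** We assume that the problem
$$\max_{\pi\ \rm Markov}V_r^\pi\quad\text{subject to}\quad V_g^\pi\ge b\tag{2}$$
is feasible, and we let $\pi^\star$ solve it. We measure an output by $\operatorname{SubOpt}(\widehat\pi)=V_r^{\pi^\star}-V_r^{\widehat\pi}$ and $\operatorname{Violation}(\widehat\pi)=b-V_g^{\widehat\pi}$.

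**Remark 1.** An unconditional safety guarantee must allow the learner to abstain. Take $H=1$, one state, three actions with one-hot features, $r=0$ and $b=1$. Let $g$ be $(1,0,0)$ or $(0,1,0)$, and let the behavior policy play the third action. The two instances produce identical data, and the violations of any policy on them sum to at least one. A learner that never abstains therefore has violation at least $1/2$, with probability at least $1/2$, on one of them.

## 3 `CERP`: Certified Robust Planning

The algorithm computes lower bounds on the robust reward and utility of all policies, and then solves (2) with these bounds. The bounds need to be accurate only on small classes of rules, which we describe first.

### 3.1 Two classes of rules

Let $\eta=1/(4HK)$, $\mathcal G=\eta\mathbb Z\cap[-3dH,3dH]$ and $\iota=\log(2dHKA/\delta)$.

A *linear rule* has parameters $w,w'\in\mathbb R^d$. It picks the first action maximizing $\phi(s,a)^\top w$ among those with $\phi(s,a)^\top w'\ge0$, or among all actions if there are none. We denote this class by $\Pi_0$.

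A *decoder rule* has parameters $\psi\in\Psi$, $W\in\mathcal G^{3\times d}$, $m\in\mathcal G^3$ and $\alpha\in\mathcal G^{d\times3}$. It also has weights $q_{ij}\in[1/7,3d/\eta]$ that are multiples of $\eta^3/42$. At state $s$ it picks an action distribution whose mean $x=\mathbb E_a[W\phi(s,a)]\in\mathbb R^3$ solves
$$\max_{x\ge m}\ \sum_{i=1}^d\sum_{j=1}^3q_{ij}\psi_i(s)\ell_{ij}(x),\qquad\ell_{ij}(x)=\min\{x_j,\alpha_{ij}\}-\eta\|x\|_2^2.\tag{3}$$
Ties and infeasible cases are resolved in a fixed way. This class, $\Pi_\Psi$, does not depend on the data, and $\log|\Pi_\Psi|\le\log|\Psi|+O(d\iota)$.

**Lemma 1 (Compression).** *Let $\Psi$ be a decoder class, and take any three payoff sequences that satisfy Assumption 1. For every Markov $\pi$ there is a Markov $\widetilde\pi$ with $\widetilde\pi_2,\dots,\widetilde\pi_H\in\Pi_\Psi$ whose robust value for each payoff is at least that of $\pi$ minus $5H/K$.*

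We will apply the lemma to $r$, $g$ and $1-\Gamma$. The third payoff ensures that compression preserves coverage.

### 3.2 Certified robust Bellman operator

For a class of rules $\Pi$, let $\mathcal F(\Pi)$ consist of the $[0,1]$-valued functions
$$s\mapsto\frac1M\Big(\min\Big\{\alpha,\ \mathbb E_{a\sim\pi(s)}\big[(\phi(s,a)^\top u)_++\phi(s,a)^\top w\big]\Big\}\Big)_+,$$
where $\pi\in\Pi$, $u,w\in\mathcal G^d$ and $\alpha\in\mathcal G\cap[0,M]$.

We use three test classes: $\mathcal F(\Pi_0)$, the class $\mathcal F(\Pi_\Psi)$ if $\Psi$ is given, and the class $\mathcal F_{\rm all}$ of all indicators on $\mathcal S$. The number of distinct restrictions of each class to $K$ states is at most, respectively,
$$N_{\mathcal F}=(2KA^2+1)^{2d}|\mathcal G|^{2d+1},\qquad N_{\mathcal F}=|\Pi_\Psi||\mathcal G|^{2d+1},\qquad N_{\mathcal F}=2^S.$$
The first bound holds because $n$ linear forms on $\mathbb R^d$ have at most $(2n+1)^d$ sign patterns. Set $\gamma_{\mathcal F}=\sqrt d+4\sqrt{\log(6dHN_{\mathcal F}/\delta)}$, and define
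$$\widehat\mu_{h,i}f=e_i^\top\Lambda_h^{-1}\sum_\tau\phi_h^\tau f(s_{h+1}^\tau),$$
$$\mathcal C_{h,i}=\big\{\mu\in\Delta(\mathcal S):|\mu f-\widehat\mu_{h,i}f|\le\gamma_{\mathcal F}\beta_{h,i}\text{ for every test class }\mathcal F\text{ and }f\in\mathcal F\big\},$$
$$\underline\sigma_{h,i}(V)=\min_{\mu\in\mathcal C_{h,i}}\sigma_\mu(V),\qquad u_{j,h}=\Lambda_h^{-1}\sum_\tau\phi_h^\tau j_h^\tau-\sqrt d\,\beta_h,\qquad\underline j_h=(\phi^\top u_{j,h})_+.$$
The *certified values* $\underline V_{j,h}^\pi$ follow recursion (1) with $(\underline j_h,\underline\sigma_h)$ in place of $(j_h,\sigma_h)$. We put $\underline V_j^\pi=\zeta\underline V_{j,1}^\pi$.

### 3.3 The algorithm

**Algorithm 1: `CERP`.** The inputs are the data, a confidence level $\delta$, a tolerance $\epsilon_0\ge0$ and, optionally, $\Psi$.

1. Form the sets $\mathcal C_{h,i}$. Abstain if one is empty.
2. Let $\mathcal K\subset\mathbb R^2$ be the convex hull of $\{(\underline V_r^\pi,\underline V_g^\pi):\pi\text{ Markov}\}$. This set is compact.
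3. Maximize $x$ over $(x,y)\in\mathcal K$ with $y\ge b-\epsilon_0$. Abstain if there is no such point.
4. Return a mixture $\widehat\pi$ that represents the maximizer.

**Design rationale.** Pessimism for the utility makes the output safe for any data quality. Intersecting the three families of tests lets the algorithm attain the best of their rates without tuning. Step 3 is a planning problem in a known model, and Section 4.5 discusses its cost.

## 4 Theoretical Guarantees

Assumptions 1 and 2 hold throughout.

### 4.1 Main results

For a sufficiently large universal constant $C_0$ and $n\ge0$, define
$$E_n(\pi)=C_0\,M\sqrt{d\iota+n}\;U(\pi).$$

**Theorem 1.** *For any $K\ge1$ and $\delta\in(0,1)$, the following statements hold together with probability at least $1-\delta$.*

*(a) If `CERP` returns $\widehat\pi$, then $\operatorname{Violation}(\widehat\pi)\le\epsilon_0$.*

*(b) For every Markov $\pi$ with $V_g^\pi-E_D(\pi)\ge b-\epsilon_0$, the algorithm does not abstain, and*
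$$V_r^\pi-V_r^{\widehat\pi}\le E_D(\pi).$$

*(c) For every Markov $\pi$ with $V_g^\pi-E_0(\pi)\ge b-\epsilon_0$, the algorithm does not abstain, and*
$$V_r^\pi-V_r^{\widehat\pi}\le E_0(\pi)+2\rho HM.$$
*The last term can be dropped if $\pi$ consists of linear rules.*

The benchmark of [1] is greedy for a linear $Q$-function. With ties broken in a fixed order, it is covered by the last sentence of (c). Parts (b) and (c) also apply to the solution of (2) when the constraint is active. The proof is in Appendix B.2.

### 4.2 The case of partial feature coverage

We use the clipped concentrability condition of [1, 2]. Call a Markov policy $\pi$ *covered* if, for all $h,i$ and $P\in\mathcal P$,
$$\Sigma_h\succeq\frac d{C_{\rm rob}^\star}\min\Big\{\mathbb E_{\pi,P}\phi_i^2(s_h,a_h),\frac1d\Big\}e_ie_i^\top.$$

**Assumption 3.** *The policy $\pi^\star$ is covered.*

A *$\xi$-Slater policy* is a Markov policy with robust utility at least $b+\xi$, where $\xi>0$.

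**Corollary 1.** *Suppose Assumption 3 holds. Put $\chi=C_{\rm rob}^\star d$ and let $0<\epsilon\le H$. Each of the following holds with probability at least $1-2\delta$.*

*(a) With $\epsilon_0=\epsilon$ and $K\ge\widetilde O(\chi(d+D)H^2M^2/\epsilon^2)$, `CERP` returns a policy whose sub-optimality and violation are at most $\epsilon$.*

*(b) Suppose there is a covered $\xi$-Slater policy. With $\epsilon_0=0$ and $K\ge\widetilde O(\chi(d+D)H^4M^2/(\xi^2\epsilon^2))$, `CERP` returns a feasible policy with sub-optimality at most $\epsilon$.*

*(c) If $\epsilon\ge4\rho HM$, both statements hold with $d+D$ replaced by $d$.*

### 4.3 The case of full feature coverage

**Assumption 4.** *For all $h$, $\Sigma_h\succeq\kappa I$, where $\kappa>0$.*

**Corollary 2.** *Under Assumption 4, the conclusions of Corollary 1 hold with $\chi=1/\kappa$. No policy needs to be covered.*

Both corollaries are proved in Appendix B.3.

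### 4.4 Matching lower bounds

**Theorem 2.** *There is a universal $c>0$ with the following property. Let*
$$H,d\ge8,\quad0<\rho\le\tfrac1{32},\quad N\ge1,\quad S\ge2N+5,\quad\chi\ge dM/c,\quad0<\epsilon\le c\rho\,(HM).$$
*Choose either Assumption 3 with $C_{\rm rob}^\star=\chi/d$, or Assumption 4 with $\kappa=1/\chi$. For each statement below there is a family of Lin-RCMDPs with $S$ states and $d$ actions that satisfy the chosen assumption. Its members share $\phi,\zeta,r,g,b$, the behavior policy, and a decoder class with $|\Psi|\le2^N+3$. The statements concern any learner that outputs a mixture of Markov policies.*

*(a) If $K\le c\chi N(HM)^2/\epsilon^2$, then on some member, with probability at least $1/3$, the learner fails to return a policy with sub-optimality and violation at most $\epsilon$.*

*(b) Let $0<\xi\le H/4$. Every member has a $\xi$-Slater policy, which is covered if Assumption 3 was chosen. If $K\le c\chi N(H/\xi)^2(HM)^2/\epsilon^2$, then on some member, with probability at least $1/3$, the learner fails to return a feasible policy with sub-optimality at most $\epsilon$.*

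*For learners that output arbitrary history-dependent policies, the theorem holds with each factor $(HM)$ replaced by $M^2$.*

Taking $N$ of order $D$ shows that parts (a) and (b) of the corollaries are optimal up to logarithms in this range, whenever $D\ge d$. If $\rho\le1/H$, they are optimal even among history-dependent outputs.

The difficulty arises because reward and utility face different worst-case kernels. The rate at which one should trade reward for utility at a state therefore depends on which factor is likely to have produced that state. The features describe what follows a state, and they need not reveal where it came from. Appendix C turns this observation into $N$ independent testing problems per step.

### 4.5 Extension

The general rate can be attained efficiently if the output may have memory.

**Proposition 1.** *There is an algorithm that solves $\operatorname{poly}(S,A,d,H,K)$ linear programs of polynomial size and satisfies Theorem 1(a, b) with $D=S$. It also satisfies parts (a) and (b) of both corollaries with $D=S$. Its output stores two real numbers between steps.*

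The proof, in Appendix B.4, uses the promised-value recursion of [19].

## 5 Conclusion

Robustness and a constraint together make linear features insufficient for learning at fine accuracy. We determined the resulting minimax rate, the accuracy at which dependence on the state space begins, and the side information that removes it. Three questions remain. We have not shown that the factor $d$ is optimal in the state-independent regimes. We have not given an efficient implementation for those regimes. For history-dependent outputs with $\rho>1/H$, our bounds differ by a factor $(H/M)^2$.

## A Technical Lemmas

The maps $\sigma_\mu$ and $\underline\sigma_{h,i}$ are monotone and commute with adding constants. We use the standard dual formula [16, 17]:
$$\sigma_\mu(V)=\max_{\alpha\in[\min V,\max V]}\big\{\mu\min\{V,\alpha\}-\rho(\alpha-\min V)\big\}.\tag{4}$$

**Lemma 2.** *(i) If $\underline j_h\in[0,1]$ and the confidence sets are nonempty, then $\operatorname{sp}(\underline V_{j,h}^\pi)\le M$ for every Markov $\pi$.*

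*(ii) For $t\in[0,1]$,*
$$\sigma_\mu(tV+(1-t)V')\le t\sigma_\mu(V)+(1-t)\sigma_\mu(V')+2t\rho\operatorname{sp}(V).$$

*Proof.* (i) Mixing $\mu$ with weight $\rho$ on a minimizer of $V$ shows that $\min V\le\sigma_\mu(V)\le\min V+(1-\rho)\operatorname{sp}(V)$. The span at step $h$ is therefore at most $1$ plus $(1-\rho)$ times the span at step $h+1$. Iterating gives the claim.

(ii) Evaluate $tV+(1-t)V'$ under the distribution attaining $\sigma_\mu(V')$. This distribution is within total variation $2\rho$ of the one attaining $\sigma_\mu(V)$. ∎

**Lemma 3.** *Let $Z_1,\dots,Z_K$ be independent and let $c\in\mathbb R^K$ be fixed. Let $\mathcal F$ be a class of $[0,1]$-valued functions with at most $N$ restrictions to any $K$ points. With probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\Big|\sum_\tau c_\tau\big(f(Z_\tau)-\mathbb Ef(Z_\tau)\big)\Big|\le4\|c\|_2\sqrt{\log(2N/\delta)}.$$

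*Proof.* Symmetrization and Massart's finite-class lemma bound the mean of the left side by $2\|c\|_2\sqrt{2\log(2N)}$. Changing $Z_\tau$ changes the left side by at most $|c_\tau|$. McDiarmid's inequality therefore adds at most $\|c\|_2\sqrt{\log(1/\delta)/2}$. ∎

**Lemma 4.** *Let $\pi$ be Markov, let $j$ be a payoff sequence, and let $c,c'\ge0$. Suppose $Y_{H+1}=0$ and, for all $h,s$,*
$$Y_h(s)\ge\mathbb E_{a\sim\pi_h(s)}\big[j_h+\phi^\top\sigma_h(Y_{h+1})-c\Gamma_h\big]-c'.$$
*Then $\zeta Y_1\ge V_j^\pi-cU(\pi)-c'H$.*

*Proof.* The minimizers defining $\sigma_h(Y_{h+1})$ form a kernel $P\in\mathcal P$. Unrolling under $(\pi,P)$ gives $\zeta Y_1\ge V_j^{\pi,P}-c\,\mathbb E_{\pi,P}\sum_h\Gamma_h-c'H$. ∎

## B Analysis for `CERP`

### B.1 Proof of Lemma 1

We replace the rules at steps $H,H-1,\dots,2$ in turn. Fix $h$, and suppose the later rules have been replaced. Let $Q_1,Q_2,Q_3$ be the robust action values of the current policy at step $h$, divided by $H$. By (1), they take values in $[0,1]$ and are linear in $\phi$ with coefficients bounded by $2d$. Write $\mu_i=\mu^0_{h-1,i}$, and let $\psi\in\Psi$ be a decoder for step $h-1$.

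We will find a decoder rule that decreases each of the $3d$ numbers $\sigma_{\mu_i}(\mathbb E_{a\sim\pi_h(\cdot)}Q_j(\cdot,a))$ by at most $20\eta$. By monotonicity of (1), each robust value then decreases by at most $20\eta H$. The total loss over all steps is at most $20\eta H^2=5H/K$.

**Step 1: floors and thresholds.** Round the coefficients of the $Q_j$ up to $\mathcal G$, obtaining $W$. This raises each $Q_j$ by at most $\eta$. Put $x^0(s)=\mathbb E_{a\sim\pi_h(s)}W\phi(s,a)\in[0,2]^3$. Let $m_j$ be $\min_sx_j^0(s)$ rounded down to $\mathcal G$. Let $\alpha_{ij}$ be a maximizer in (4) for $\sigma_{\mu_i}(x_j^0)$, rounded up. For every function $y\ge m_j$,
$$\sigma_{\mu_i}(y)\ge\mu_i\min\{y,\alpha_{ij}\}-\rho(\alpha_{ij}-m_j),\tag{5}$$
because $\min\{y,\alpha_{ij}\}$ has span at most $\alpha_{ij}-m_j$. For $y=x_j^0$, the two sides of (5) differ by at most $2\eta$.

**Step 2: weights.** Let
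$$\mathcal Z(s)=\{x\in\operatorname{conv}\{W\phi(s,a):a\in\mathcal A\}:x\ge m\},\qquad\mathcal Z=\prod_s\mathcal Z(s).$$
The set $\mathcal Z$ is compact and convex, and it contains $x^0$. On it, the functions $f_{ij}(x)=\sum_s\mu_i(s)\ell_{ij}(x(s))$ are concave, and $|\ell_{ij}|\le3$.

Following Nash's bargaining solution [21], maximize
$$\prod_{i,j}\big(f_{ij}(x)-f_{ij}(x^0)+\eta\big)$$
over the points of $\mathcal Z$ where all factors are nonnegative. The value at $x^0$ is positive, so all factors are positive at a maximizer $x^*$. Denote these factors by $1/q_{ij}^*$. Then
$$f_{ij}(x^*)\ge f_{ij}(x^0)-\eta,\qquad q_{ij}^*\ge1/7.\tag{6}$$
For $x\in\mathcal Z$, concavity shows that the $(i,j)$ factor at $x^*+t(x-x^*)$ is at least $1/q_{ij}^*+t(f_{ij}(x)-f_{ij}(x^*))$. Letting $t\downarrow0$ and using optimality gives
$$\sum_{i,j}q_{ij}^*\big(f_{ij}(x)-f_{ij}(x^*)\big)\le0.\tag{7}$$
At $x=x^0$ this reads $\eta\sum_{ij}q_{ij}^*\le3d$. Hence $q_{ij}^*\in[1/7,3d/\eta]$. Since $\mathcal Z$ is a product, (7) also shows that $x^*(s)$ maximizes $J_s^*=\sum_{ij}q_{ij}^*\mu_i(s)\ell_{ij}$ over $\mathcal Z(s)$ for every $s$.

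**Step 3: rounding the weights.** Round $q^*$ to admissible weights $q$, so that $|q_{ij}-q_{ij}^*|\le\eta^3q_{ij}^*/6$. Let $\widetilde x(s)\in\mathcal Z(s)$ be the mean selected by the decoder rule with parameters $(\psi,W,m,\alpha,q)$.

Consider a state with $Z_s=\sum_{ij}q_{ij}^*\mu_i(s)>0$. The vector $(\mu_i(s))_i$ is a positive multiple of $\psi(s)$. So $\widetilde x(s)$ maximizes $J_s=\sum_{ij}q_{ij}\mu_i(s)\ell_{ij}$ over $\mathcal Z(s)$. Moreover, $|J_s-J_s^*|\le\eta^3Z_s/2$ on $\mathcal Z(s)$, and $J_s^*+\eta Z_s\|\cdot\|_2^2$ is concave. Therefore
$$\eta Z_s\|\widetilde x(s)-x^*(s)\|_2^2\le J_s^*(x^*(s))-J_s^*(\widetilde x(s))\le\eta^3Z_s.$$
Thus $\|\widetilde x-x^*\|_2\le\eta$ on the support of every $\mu_i$. Using (6) and $\|x^0(s)\|_2^2\le12$,
$$\mu_i\min\{\widetilde x_j,\alpha_{ij}\}\ge f_{ij}(x^*)-\eta\ge\mu_i\min\{x_j^0,\alpha_{ij}\}-14\eta.$$
Since $\widetilde x\ge m$ at every state, (5) gives $\sigma_{\mu_i}(\widetilde x_j)\ge\sigma_{\mu_i}(x_j^0)-16\eta$. Undoing the rounding of $Q_j$ costs one more $\eta$. ∎

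### B.2 Proof of Theorem 1

**Step 1: validity of the certificates.** Fix $(h,i)$ and condition on $(s_h^\tau,a_h^\tau)_{\tau\le K}$. The next states are then independent. Put $c_\tau=e_i^\top\Lambda_h^{-1}\phi_h^\tau$, so that $\|c\|_2\le\beta_{h,i}$. For $f$ with values in $[0,1]$,
$$(\widehat\mu_{h,i}-\mu^0_{h,i})f=\sum_\tau c_\tau\big(f(s_{h+1}^\tau)-\mathbb Ef(s_{h+1}^\tau)\big)-e_i^\top\Lambda_h^{-1}(\mu^0_{h,k}f)_{k\in[d]}.$$
The last term is at most $\sqrt d\,\beta_{h,i}$ in absolute value. The test classes do not depend on the data. Lemma 3 and a union bound thus give $\mu^0_{h,i}\in\mathcal C_{h,i}$ for all $h,i$, with probability at least $1-\delta$. We work on this event.

The ridge estimate of $\theta_{j,h}$ has error $-\Lambda_h^{-1}\theta_{j,h}$. Its $i$-th coordinate is at most $\sqrt d\,\beta_{h,i}$ in absolute value. Hence
$$j_h-2\sqrt d\,\Gamma_h\le\phi^\top u_{j,h}\le\underline j_h\le j_h,\qquad\|u_{j,h}\|_\infty\le3\sqrt d.\tag{8}$$
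By induction, $\underline V_j^\pi\le V_j^\pi$ for all Markov $\pi$. The robust value of a mixture is at least the average of the robust values of its components. So every point of $\mathcal K$ is dominated by the robust values of any mixture representing it. This proves (a).

**Step 2: accuracy of one step.** Let $V=\underline V_{j,h+1}^\pi$, which has span at most $M$ by Lemma 2. Suppose either that $\mathcal F=\mathcal F_{\rm all}$, or that $\mathcal F=\mathcal F(\Pi)$ is a test class and $\pi_{h+1}\in\Pi$. Fix $\alpha\in[0,M]$ and consider $F=\min\{V-\min V,\alpha\}$.

In the first case, $F/M$ is a convex combination of indicators. In the second case, $\sum_i\phi_i=1$ lets us write
$$V-\min V=\mathbb E_{a\sim\pi_{h+1}}\big[(\phi^\top u_{j,h+1})_++\phi^\top w\big],\qquad\|w\|_\infty\le H.$$
Rounding $u_{j,h+1}$, $w$ and $\alpha$ shows that $F$ is uniformly within $3\eta$ of $Mf$ for some $f\in\mathcal F$.

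In both cases, every $\mu\in\mathcal C_{h,i}$ satisfies
$$|(\mu-\mu^0_{h,i})F|\le2M\gamma_{\mathcal F}\beta_{h,i}+6\eta\le8M\gamma_{\mathcal F}\beta_{h,i}.$$
By (4) and (8),
$$\phi^\top\big(u_{j,h}+\underline\sigma_h(V)\big)\ge j_h+\phi^\top\sigma_h(V)-10M\gamma_{\mathcal F}\Gamma_h.\tag{9}$$
For $h=H$ we have $V=0$, and (9) follows directly from (8). Lemma 4 now gives
$$\underline V_j^\pi\ge V_j^\pi-10M\gamma_{\mathcal F}U(\pi).\tag{10}$$
This holds for every Markov $\pi$ when $\mathcal F=\mathcal F_{\rm all}$. When $\mathcal F=\mathcal F(\Pi)$, it holds if $\pi_2,\dots,\pi_H\in\Pi$.

**Step 3: part (b).** It suffices to show that, for every Markov $\pi$,
$$\mathcal K\text{ contains a point dominating }\big(V_r^\pi-E_D(\pi),\ V_g^\pi-E_D(\pi)\big).\tag{11}$$
If $D=S$, this is (10) with $\gamma_{\mathcal F_{\rm all}}\lesssim\sqrt{d\iota+S}$.

Otherwise, apply Lemma 1 to $r$, $g$ and $1-\Gamma$. The lemma is deterministic, so the dependence of $\Gamma$ on the data does not matter. The robust value of $1-\Gamma$ is $H-U(\pi)$, and $5H/K\le8U(\pi)$. The compressed policy therefore satisfies
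$$V_j^{\widetilde\pi}\ge V_j^\pi-8U(\pi),\qquad U(\widetilde\pi)\le9U(\pi).$$
Applying (10) to $\widetilde\pi$ with $\gamma_{\mathcal F(\Pi_\Psi)}\lesssim\sqrt{d\iota+\log|\Psi|}$ proves (11).

**Step 4: part (c).** Let $\gamma=\gamma_{\mathcal F(\Pi_0)}\lesssim\sqrt{d\iota}$. For comparators made of linear rules, (10) suffices. For general $\pi$, we show that
$$\mathcal K\text{ contains a point dominating }z=\big(V_r^\pi-E_0(\pi)-2\rho HM,\ V_g^\pi-E_0(\pi)\big).\tag{12}$$
Fix $t_r,t_g\ge0$ with $t_r+t_g=1$. Build a policy $\pi^t$ backward, using at step $h$ the linear rule with $w'=0$ and
$$w=\sum_{j=r,g}t_j\big(u_{j,h}+\underline\sigma_h(\underline V_{j,h+1}^{\pi^t})\big).$$
Put $Y_h=\sum_jt_j\underline V_{j,h}^{\pi^t}$. Then $Y_h(s)\ge\max_a\phi(s,a)^\top w$. By (9) and Lemma 2(ii),
$$Y_h(s)\ge\mathbb E_{a\sim\pi_h(s)}\big[t_rr_h+t_gg_h+\phi^\top\sigma_h(Y_{h+1})-10M\gamma\Gamma_h\big]-2t_r\rho M.$$
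Lemma 4 and $V_{t_rr+t_gg}^\pi\ge t_rV_r^\pi+t_gV_g^\pi$ give $\zeta Y_1\ge t^\top z$. Thus no nonnegative direction strictly separates the compact convex set $\mathcal K$ from $z+\mathbb R_+^2$. The two sets must meet, which proves (12). ∎

### B.3 Proof of Corollaries 1 and 2

We use the matrix Chernoff bound [20] in the following form. Suppose independent positive semidefinite $d\times d$ matrices have norm at most $1/\ell$ and expectations summing to $I$. Then their sum dominates $I/2$ with probability at least $1-de^{-\ell/8}$.

Take $\ell=\lceil8\log(dH/\delta)\rceil$ and $T_h=K\Sigma_h+\ell I$. Apply the bound to the $K$ matrices $T_h^{-1/2}\phi_h^\tau\phi_h^{\tau\top}T_h^{-1/2}$ together with $\ell$ copies of $T_h^{-1}$. With probability at least $1-\delta$, this gives $\Lambda_h\succeq K\Sigma_h/(2\ell)$ for all $h$.

Under Assumption 4, it follows that $\beta_{h,i}\le\sqrt{2\ell/(\kappa K)}$.

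For a covered policy, fix $h,P$ and put $x_i=\mathbb E_{\pi,P}\phi_i^2(s_h,a_h)$. Whenever $x_i>0$,
$$\beta_{h,i}^2\le\frac{2\ell C_{\rm rob}^\star}{Kd\min\{x_i,1/d\}}.$$
Since $\mathbb E\phi_i\le\sqrt{x_i}$, the coordinates with $x_i\le1/d$ contribute at most $\sqrt{2\ell C_{\rm rob}^\star d/K}$ to $\mathbb E\Gamma_h$. Since $\sum_i\mathbb E\phi_i=1$, the others contribute at most $\sqrt{2\ell C_{\rm rob}^\star/K}$.

In either case, $U(\pi)\lesssim H\sqrt{\chi\iota/K}$ for $\pi^\star$ and for the Slater policy. Part (a) follows from Theorem 1.

For part (b), the stated sample size makes $E_D$ at most $E=\epsilon\xi/(4H)$ for both policies. Combine their points from (11), giving weight $E/\xi$ to the Slater policy. The resulting point of $\mathcal K$ has utility at least $b$ and reward at least
$$V_r^{\pi^\star}-E-HE/\xi\ge V_r^{\pi^\star}-\epsilon/2.$$
For part (c), use (12) instead of (11), together with $2\rho HM\le\epsilon/2$. ∎

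### B.4 Proof of Proposition 1

Use only the tests $\mathcal F_{\rm all}$. They are equivalent to bounding both $\sum_s(\mu(s)-\widehat\mu_{h,i}(s))_+$ and $\sum_s(\widehat\mu_{h,i}(s)-\mu(s))_+$ by $\gamma_{\mathcal F_{\rm all}}\beta_{h,i}$. Hence $\underline\sigma_{h,i}(z)$ is the value of a linear program with $O(S)$ variables and constraints. By duality, the inequality $\underline\sigma_{h,i}(z)\ge t$ has a lifted linear description in $(z,t)$ of that size.

We construct polygons $Z_h(s)\subset\mathbb R_+^2$ backward, starting from $Z_{H+1}(s)=\{(0,0)\}$. For each $(s,a)$ and $y\in\eta\mathbb Z\cap[0,H]$, solve the linear program
$$x=\max\Big\{\underline r_h+\phi^\top\underline\sigma_h(z_r):\ \underline g_h+\phi^\top\underline\sigma_h(z_g)\ge y,\ \ (z_r(s'),z_g(s'))\in Z_{h+1}(s')\ \forall s'\Big\}.$$
Let $Z_h(s)$ be the convex hull of the points $(x,y)$ from the feasible programs. The value $y=0$ is always feasible. Finally, choose $z(s)\in Z_1(s)$ to maximize $\zeta z_r$ subject to $\zeta z_g\ge b-\epsilon_0$. Abstain if this is impossible or if a confidence set is empty.

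The policy stores a target in $Z_h(s)$. It writes the target as a convex combination of the generating points and samples one of them. It plays that point's action. At the next state $s'$, it adopts that program's solution $(z_r(s'),z_g(s'))$ as its target.

On the event of Step 1 in Appendix B.2, backward induction shows that the expected remaining payoffs dominate the target under every $P\in\mathcal P$. This gives safety.

For any Markov $\pi$, a second induction shows that $Z_h(s)$ contains a point dominating
$$\big(\underline V_{r,h}^\pi(s),\ \underline V_{g,h}^\pi(s)-(H-h+1)\eta\big).$$
Indeed, use the points from step $h+1$ in each action's program, round the resulting utility down to the grid, and average under $\pi_h(s)$. Since $H\eta\le U(\pi)$, (10) gives (11) for the convex set $\sum_s\zeta(s)Z_1(s)$. The rest of the proofs is unchanged. ∎

## C Proof of Theorem 2

### C.1 Construction

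Let $\lambda=1$ for part (a) and $\lambda=H/(4\xi)\ge1$ for part (b). Set
$$L=\Big\lfloor\min\Big\{\frac H8,\frac1{32\rho}\Big\}\Big\rfloor,\qquad B=\Big\lfloor\frac H{2(2L+1)}\Big\rfloor,\qquad m=\frac{160\epsilon}{BL^2},\qquad p=\frac{4608}\chi.$$
Then $M/64\le L\le M$ and $BL^2\ge HM/768$. For history-dependent outputs, use $B=1$ instead, so that $BL^2\ge M^2/4096$. For small enough $c$, we have $m\le\rho$ and $6dp\le1/(4L)$.

**States and factors.** There are five named states $s_W,s_O,s_R,s_G,s_F$ and a set $\mathcal X=[N]\times\{\pm1\}$ of further states. Any remaining states have the features of $s_F$ and are nominally unreachable. Episodes start at $s_W$.

There are six *anchor* factors $W,O,R,G,F,X$, one factor named $-$, and $k$ factors $+_1,\dots,+_k$. The remaining $d-7-k$ factors are *spare*. Take $k=1$ under Assumption 4 and $k=d-7$ under Assumption 3.

**Features.**

- At $s_R,s_G,s_F$, every action has feature $e_R,e_G,e_F$, respectively.
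- At $x\in\mathcal X$, one action, called $\mathsf r$, has feature $\frac23e_R+\frac13e_G$. The others, called $\mathsf g$, have feature $\frac13e_R+\frac23e_G$.
- At $s_O$, the action *continue* has feature $\frac12e_O+\frac1{2k}\sum_le_{+_l}$. The others, called *quit*, have feature $e_F$.
- At $s_W$, the $d$ actions have features $e_i$ for each anchor or spare $i$, $(e_{+_l}+e_-)/2$ for each $l$, and $(e_-+e_X)/2$. We call the last action the *probe*.

**Dynamics and payoffs.** The episode begins with $T=H-B(2L+1)\ge H/2$ *opening steps*. In these, every factor leads to $s_W$. Factor $W$ pays reward and utility $(0,1/\lambda)$, and every other factor pays $(1,0)$.

Then come $B$ blocks, each with local times $t=0,\dots,2L$. Unless specified below, a factor leads to $s_F$ and pays nothing.

- At $t=0$, factor $W$ has law $\frac1{16}\delta_{s_W}+\frac{15}{16}\delta_{s_F}$. All other factors lead to $s_O$.
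- For $1\le t<2L$, the factors $W,R,G$ lead to $s_W,s_R,s_G$, respectively.
- Each step with $1\le t\le L$, in each block, has its own hidden vector $\omega_t\in\{\pm1\}^N$. Put $\mathcal X_t^\pm=\{(n,\pm\omega_{t,n}):n\in[N]\}$. At this step, $\mu_X=\operatorname{Unif}(\mathcal X)$ and
$$\mu_O=\rho\,\delta_{s_R}+m\operatorname{Unif}(\mathcal X)+(1-\rho-m)\delta_{s_O},$$
$$\mu_\pm=\rho\,\delta_{s_G}+\frac m\lambda\operatorname{Unif}(\mathcal X_t^\pm)+\Big(1-\rho-\frac m\lambda\Big)\delta_{s_O}.$$
  Every factor $+_l$ has law $\mu_+$.
- For $L<t<2L$, the factors $O$ and $+_l$ lead to $s_O$.
- For $L<t\le2L$, factor $R$ pays $(1,0)$, factor $G$ pays $(0,1)$, and the factors $O$ and $+_l$ pay $(\frac14,\frac14)$.
- At $t=2L$, every factor leads to $s_W$.

Let $\omega$ collect all the hidden vectors. Only $2^N+3$ different tuples of factor laws occur in the family, which gives the common decoder class.

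**Behavior policy.** At $s_O$ it quits, and on $\mathcal X$ it plays $\mathsf r$. At $s_W$ it plays each anchor action other than $e_W$ with probability $dp$, and each non-anchor action with probability $p$. Otherwise it plays $e_W$. This last probability is at least $1-6dp\ge1-1/(4L)$.

**Comparator.** The policy $\pi^\omega$ plays $e_F$ at $s_W$ and continues at $s_O$. At local time $t+1$ with $1\le t\le L$, it plays $\mathsf g$ on $\mathcal X_t^+$ and $\mathsf r$ on $\mathcal X_t^-$. At other times it plays $\mathsf r$ on $\mathcal X$. We set $b=V_g^{\pi^\omega}$.

### C.2 The worst-case kernels

We define $P_r,P_g\in\mathcal P$ by moving mass $\rho$ to $s_F$ in certain factors. For $0\le t<2L$, both kernels do this to every factor whose law is a point mass at $s_O$, $s_R$ or $s_G$. For $1\le t\le L$, they also remove the following mass.

| Kernel | From $\mu_O$ | From each $\mu_{+_l}$ |
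|---|---|---|
| $P_r$ | all mass at $s_R$ | all mass on $\mathcal X$, and $\rho-m/\lambda$ from $s_O$ |
| $P_g$ | all mass on $\mathcal X$, and $\rho-m$ from $s_O$ | all mass at $s_G$ |

All other factors remain nominal.

We claim that $P_j$ is a worst-case kernel for $\pi^\omega$ and payoff $j$. The comparator never uses factor $W$. Its value is therefore constant across states in the opening steps and at the start of each block. So it suffices to consider the payoff remaining within one block. For $t\ge1$, this payoff is nonnegative and equals zero at $s_F$. A worst-case law thus moves the highest-valued mass $\rho$ to $s_F$.

Define $v_{2L+1}=0$ and $v_t=\mathbf 1\{t>L\}+(1-\rho)v_{t+1}$. This is the robust reward at $s_R$ and the robust utility at $s_G$. The other payoff at each of these states is zero. Since $\rho L\le1/32$,
$$\tfrac{15}{16}L\le v_t\le L\qquad(1\le t\le L+1).$$
Both values of a state in $\mathcal X$ lie in $[v_t/3,2v_t/3]$.

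At time $L+1$, both values of $s_O$ equal $v_{L+1}/4$. Each earlier step under $P_j$ adds at most $(\rho/2)(2L/3)$. So for $1\le t\le L+1$, the values of $s_O$ are at most
$$L/4+\rho L^2/3\le25L/96<v_t/3.$$
The order of the reward values is thus $s_R\ge\mathcal X\ge s_O\ge s_G$. The order of the utility values is $s_G\ge\mathcal X\ge s_O\ge s_R$. The table removes exactly the highest-valued mass, and the claim follows by backward induction.

### C.3 Wrong decisions are costly

Consider a deterministic Markov policy or, if $B=1$, any deterministic policy. Under both $P_r$ and $P_g$, the state is $s_W$ throughout the opening steps and at the start of every block. Each opening step contributes exactly $1$ to reward plus $\lambda$ times utility, whatever action is taken.

Fix a block. Let $a_t(x)\in\{\mathsf r,\mathsf g\}$ be the policy's action at time $t+1$ after the path $s_W,s_O,\dots,s_O,x$. Set $a_t(x)=\mathsf r$ if the policy's own earlier actions exclude this path. Call $a_t(x)$ *wrong* if it differs from the comparator's action.

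Let $c_{j,t}$ be the probability that the comparator is at $s_O$ at time $t$ under $P_j$. It does not depend on $\omega$. For $1\le t\le L+1$,
$$1\ge c_{j,t}\ge(1-\rho)(1-2\rho)^L\ge7/8.$$
The policy's block reward under $P_r$ and block utility under $P_g$ are at most, respectively,
$$F_r=\frac{c_{r,L+1}v_{L+1}}4+\frac m{4N}\sum_{t=1}^L\frac{c_{r,t}v_{t+1}}3\sum_{x\in\mathcal X}\big(1+\mathbf 1\{a_t(x)=\mathsf r\}\big),$$
$$F_g=\frac{c_{g,L+1}v_{L+1}}4+\frac m{2\lambda N}\sum_{t=1}^L\frac{c_{g,t}v_{t+1}}3\sum_{x\in\mathcal X_t^+}\big(1+\mathbf 1\{a_t(x)=\mathsf g\}\big).$$
Equality holds if the policy avoids $e_W$ at $t=0$ and never quits. Quitting only removes nonnegative contributions. Playing $e_W$ at $t=0$ earns at most $L/16$ of either payoff, which is less than the first term of either formula. The equality case also shows that $b$ does not depend on $\omega$.

Each wrong decision lowers $F_r+\lambda F_g$ by at least
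$$\frac m{4N}\cdot\frac{v_{t+1}}3\cdot\min\{2c_{g,t}-c_{r,t},\,c_{r,t}\}\ge\frac{mL}{20N}.$$
There are $2NLB$ decisions in total.

Every allowed output $\pi$ is a mixture of the deterministic policies considered above. To see this, draw all its random choices in advance. The mixing law does not depend on the kernel. Let $\operatorname{err}(\pi,\omega)\in[0,1]$ be the expected fraction of wrong decisions under this law. Since $V_j^\pi\le V_j^{\pi,P_j}$,
$$\big(V_r^{\pi^\omega}-V_r^\pi\big)+\lambda\big(b-V_g^\pi\big)\ge\frac{BL^2m}{10}\operatorname{err}(\pi,\omega)=16\epsilon\operatorname{err}(\pi,\omega).\tag{13}$$
In particular, $\pi^\omega$ solves (2).

For part (b), modify $\pi^\omega$ to play $e_W$ at $s_W$ in the opening steps. Under any $P\in\mathcal P$, each opening state is $s_W$ with probability at least $1-\rho$. The robust utility from the first block onward is $b$ from every state. The modified policy therefore has robust utility at least $b+(1-\rho)T/\lambda\ge b+\xi$.

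### C.4 Coverage

At every step, the behavior policy is at $s_W$ with probability at least $\frac1{16}(1-\frac1{4L})^{2L}\ge\frac1{32}$. Hence $z^\top\Sigma_hz\ge pQ(z)/32$, where
$$Q(z)=d\sum_{i\ \rm anchor}z_i^2+\sum_{i\ \rm spare}z_i^2+\frac{(z_-+z_X)^2}4+\sum_l\frac{(z_{+_l}+z_-)^2}4.$$
We have $z_-=(z_-+z_X)-z_X$ and $z_{+_l}=(z_{+_l}+z_-)-(z_-+z_X)+z_X$. Cauchy–Schwarz gives $z_-^2\le9Q(z)$ and $z_{+_l}^2\le9Q(z)$.

If $k=1$, then $\|z\|_2^2\le19Q(z)$. So $\Sigma_h\succeq(p/608)I\succeq I/\chi$, which is Assumption 4.

If $k=d-7\ge d/8$, the comparator and the Slater policy always have $\phi_-=0$ and $\phi_{+_l}^2\le16/d^2$. With $C_{\rm rob}^\star=\chi/d$, both policies are covered provided that
$$\Sigma_h\succeq\frac d\chi e_ie_i^\top\ \text{ for anchors }i,\qquad\Sigma_h\succeq\frac{16}\chi e_{+_l}e_{+_l}^\top\ \text{ for all }l.$$
These hold because $dp/32\ge d/\chi$ and $p/288=16/\chi$.

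### C.5 The data do not reveal the signs

We use Assouad's method. The behavior policy never continues at $s_O$, and $(\mu_++\mu_-)/2$ does not depend on $\omega$. So only the probe carries information about $\omega$.

Flip one hidden sign. At one step, this exchanges two probabilities $a$ and $a+\Delta$ in the probe's next-state law, where $a=1/(4N)$ and $\Delta=m/(2\lambda N)$. The KL divergence between the two next-state laws is
$$\Delta\log(1+\Delta/a)\le\frac{m^2}{\lambda^2N}.$$
The probe is played at that step with probability at most $p$. By the chain rule, the KL divergence between the two datasets is at most $Kpm^2/(\lambda^2N)$. For small enough $c$, the assumed bound on $K$ makes this at most $1/32$. Pinsker's inequality then bounds the total variation by $1/8$.

Draw $\omega$ uniformly. If the learner abstains, count a failure and assign it an arbitrary policy $\widehat\pi$. Each decision of a deterministic policy drawn from $\widehat\pi$ is a test of one hidden sign. It is therefore wrong with probability at least $(1-1/8)/2=7/16$. Thus $\mathbb E\operatorname{err}(\widehat\pi,\omega)\ge7/16$, and
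$$\mathbb P\big(\operatorname{err}(\widehat\pi,\omega)>1/8\big)\ge\frac{7/16-1/8}{7/8}=\frac5{14}>\frac13.$$
The same bound holds for some fixed $\omega$. On that event, (13) gives
$$\operatorname{SubOpt}(\widehat\pi)+\lambda\operatorname{Violation}(\widehat\pi)>2\epsilon.$$
With $\lambda=1$, one of the two terms exceeds $\epsilon$, which proves (a). With $\lambda=H/(4\xi)$, a feasible output has sub-optimality greater than $\epsilon$, which proves (b). The choice $B=1$ proves the statement for history-dependent outputs. ∎
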